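# The Minimax Value of Adaptive Client Sampling in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning server can contact only $K$ of its $M$ clients in a round, and many methods try to speed up training by learning which clients matter. We determine, up to logarithmic factors, how much any such method can gain. Let $\zeta$ bound the mean distance between a client gradient and the global gradient.

For convex clients that can solve regularized local problems, let $Q=\zeta R/\varepsilon$, where $R$ bounds the norm of a solution and $\varepsilon$ is the target error. The optimal number of rounds is $\tilde\Theta\big(Q+(MQ^{2/3}+\sqrt M\,Q)/K\big)$, whereas uniform sampling and every other schedule fixed in advance need $\Omega(MQ/K)$. Our algorithm needs no Lipschitz or smoothness bound, and client importance may change arbitrarily fast.

For smooth nonconvex clients, the conclusion is reversed. A uniform sampling method attains a rate governed by the heterogeneity of the ideal importance sampler, and no adaptive rule improves on it by more than logarithmic factors.

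**Keywords:** federated learning, client sampling, importance sampling, communication complexity, lower bounds

## 1 Introduction

In federated learning (FL), a server trains a model on data that stay with $M\ge2$ clients. The objective is

$$F(w)=\frac1M\sum_{m=1}^M F_m(w),\qquad w\in\mathbb R^d,$$

where each $F_m$ is differentiable and accessible only to client $m$. Communication is expensive, so at most $K\le M$ clients take part in a round. We ask how the server should choose them.

When one client is drawn uniformly, the worst-case variance of its gradient is

$$\zeta_{\rm unif}^2=\sup_w\frac1M\sum_m\|\nabla F_m(w)-\nabla F(w)\|^2 .$$

The ideal sampler draws client $m$ with probability proportional to $\|\nabla F_m(w)\|$ and reweights. This lowers the variance to

$$\zeta_{\min}^2=\sup_w\Big\{\Big(\frac1M\sum_m\|\nabla F_m(w)\|\Big)^2-\|\nabla F(w)\|^2\Big\}.$$

The ideal distribution is unknown to the server and moves with $w$. Zhao et al. (2025) track it by online learning with bandit feedback. Their guarantees for mini-batch SGD and FedAvg replace $\zeta_{\rm unif}$ in the leading term by a quantity between $\zeta_{\min}$ and $\zeta_{\rm unif}$. They assume bounded gradients and a budget on the variation of the comparator distributions. This leaves open what the best sampler, combined with the best optimizer, can achieve.

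We answer this question using $\zeta_{\min}$ and its centered counterpart

$$\zeta_{\rm abs}=\sup_w\frac1M\sum_m\|\nabla F_m(w)-\nabla F(w)\| .$$

The two measures agree pointwise wherever $\nabla F(w)=0$. Either can be smaller than $\zeta_{\rm unif}$ by a factor of order $\sqrt M$. The definitions give $\zeta_{\rm abs}\le\zeta_{\min}+2\sup_w\|\nabla F(w)\|$ and

$$\frac1M\sum_m\|\nabla F_m(w)\|\le\min\{\zeta_{\rm abs},\zeta_{\min}\}+\|\nabla F(w)\|.\tag{1}$$

The table lists the optimal numbers of rounds, up to logarithmic factors. Here $\zeta$ bounds the heterogeneity, $Q=\zeta R/\varepsilon$, and $\Delta$ bounds the initial optimality gap.

| Clients and goal | Schedule fixed in advance | Adaptive sampling |
|---|---|---|
| Convex, $F(\hat w)-F^\star\le\varepsilon$ | $\dfrac{MQ}{K}$ | $Q+\dfrac{MQ^{2/3}+\sqrt M\,Q}{K}$ |
| $L$-smooth, $\Vert\nabla F(\hat w)\Vert\le\varepsilon$ | $\dfrac MK+\dfrac{L\Delta}{\varepsilon^2}\Big(1+\dfrac{\min\{\zeta/\varepsilon,\sqrt M\}}K\Big)$ | the same |

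The main idea in the convex case is to remove the drift that makes the ideal distribution hard to learn. Each client replaces its loss by an envelope with an exponentially growing penalty. The importance weights of these envelopes change by only a constant factor on a ball of prescribed radius, however irregular the original losses are. An accelerated method then refreshes the weights just $\tilde O(Q^{2/3})$ times.

### 1.1 Notation

Norms are Euclidean, and $\mathbb B(c,r)$ is a closed ball. We write $\operatorname{avg}_m$ for $\frac1M\sum_{m=1}^M$ and $F^\star=\inf F$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letter $C$ denotes absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of logarithms of the problem parameters, and never a dependence on $d$.

### 1.2 Organization of the Paper

Section 2 reviews earlier work. Section 3 defines the communication model and the sampler. Sections 4 and 5 treat convex and nonconvex clients, and Section 6 concludes. Complete proofs are in Appendix A. Appendix B states the one optimization theorem that we import.

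## 2 Related Work

This paper connects client sampling, the complexity of finite sums, and accelerated and variance-reduced optimization.

Importance sampling with known gradient bounds was studied by Zhao and Zhang (2015). Chen et al. (2022) sample clients optimally after every client has computed its update, and Cho et al. (2022) study biased selection. Namkoong et al. (2017), Borsos et al. (2018), El Hanchi and Stephens (2020) and Zhao et al. (2025) learn the distribution from bandit feedback. These works analyze particular samplers. We optimize over samplers and optimizers together.

For convex clients that are all $G$-Lipschitz, Woodworth and Srebro (2016) show that $\tilde\Theta(M+\sqrt M\,GR/\varepsilon)$ proximal queries are optimal at high accuracy. Arjevani and Shamir (2015) prove round lower bounds with chains that alternate between two machines. We use constructions of both kinds. In our setting $G$ may be infinite, and the server knows nothing about individual clients.

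The closest work in technique is Carmon et al. (2021), who minimize the *maximum* of $M$ losses. They obtain the term $M\varepsilon^{-2/3}$ from the stability of softmax weights on small balls, and prove a lower bound with a hidden chain. Our envelope creates such stability for a sum of arbitrary convex losses. Our outer loop is a form of ball acceleration (Carmon et al., 2020b), with the momentum damping of Carmon et al. (2022, 2024).

Exponential penalties are classical (Tseng and Bertsekas, 1993), and the conjugate of ours is a radial version of the hyperbolic entropy of Ghai et al. (2020). The envelopes are $(L_0,L_1)$-smooth. Finite sums of such functions were recently studied by Rudomanov et al. (2026) and Tyurin et al. (2026). The latter bound has a term linear in $ML_1R$, which would be of order $MQ$ here.

For nonconvex problems, variance reduction gives rates governed by $\zeta_{\rm unif}$ or $\sqrt M$ (Fang et al., 2018; Patel et al., 2022). Nested and tree-shaped estimators appear in Zhou et al. (2018), Asi et al. (2021) and Arora et al. (2023). Our contribution is to show that such an estimator depends only on a first moment of the client gradients. When $\zeta\ge\varepsilon\sqrt M$, our bound is the familiar finite-sum rate, and we claim no novelty for that regime. Our lower bound builds on the chains of Carmon et al. (2020a) and the progress-dependent noise of Arjevani et al. (2023).

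## 3 Adaptive Client Sampling

We first specify what a sampling method may do, and then construct our sampler.

### 3.1 Client Sampling as a Minimax Problem

A *protocol* runs for $T$ rounds. In round $t$, the server selects a set $S^t$ of at most $K$ clients and sends them arbitrary messages. Each selected client makes at most $B$ adaptive oracle calls to its own loss and sends an arbitrary reply. All parties may keep state and use randomness. At the end, the server outputs $\hat w$.

Query points and the output have norm at most $\varrho$. The protocol may choose $B$ and $\varrho$ as arbitrary finite functions of the problem parameters other than $d$.

An oracle call at $w$ returns $F_m(w)$ and $\nabla F_m(w)$. For convex clients, it may also return a *local solution*

$$\operatorname*{argmin}_y\ F_m(y)+\varphi(\|y-w\|),$$

where the caller chooses an increasing, strictly convex, superlinear function $\varphi$. A quadratic $\varphi$ gives the usual proximal step.

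A protocol is *oblivious* if $S^1,\dots,S^T$ are drawn before training, independently of the losses. Uniform sampling, cyclic participation and reshuffling are oblivious. General protocols also include bandit samplers, biased selection, and adaptive sampling without replacement.

For a class of problems, $T_{\rm ad}$ is the least $T$ for which some protocol succeeds with probability at least $2/3$ on every instance, in every dimension. We define $T_{\rm obl}$ in the same way using oblivious protocols. A *pass* contacts every client once and takes $\lceil M/K\rceil$ rounds.

### 3.2 Envelope Sampler

Fix $r,\zeta>0$. For convex $F_m$, define

$$\kappa(u)=r\zeta\big(\cosh(\|u\|/r)-1\big),\qquad H_m(w)=\min_y\{F_m(y)+\kappa(w-y)\},\qquad H=\operatorname{avg}_mH_m .$$

Let $y_m(w)$ be the minimizer. One local solution gives $y_m(w)$, the gradient $\nabla H_m(w)=\nabla\kappa(w-y_m(w))$, and the weight

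$$\omega_m(w)=\sqrt{\zeta^2+\|\nabla H_m(w)\|^2}=\zeta\cosh\big(\|w-y_m(w)\|/r\big).$$

Write $\omega=\operatorname{avg}_m\omega_m$ and $\ell=1+\ln(4M)$. The *Envelope Sampler at $c$* makes one pass at $c$ and afterwards draws clients with probabilities

$$p_m(c)=\frac{\omega_m(c)}{M\omega(c)}.$$

**Lemma 1.** *Each $H_m$ is convex and differentiable, with $H_m\le F_m$ and $\|\nabla H_m\|\le\|\nabla F_m\|$ pointwise. Moreover:*

1. *For all $w,w'$, we have $\omega_m(w')\le e^{\|w-w'\|/r}\omega_m(w)$.*
2. *On $\mathbb B(c,r)$, the function $H_m$ agrees in value and gradient with a convex $(3\omega_m(c)/r)$-smooth function on $\mathbb R^d$.*
3. *If $w^\star$ minimizes $F$ and $\operatorname{avg}_m\|\nabla F_m(w^\star)\|\le\zeta$, then for all $w$,*
$$\Gamma(w):=H(w)-F^\star+r\zeta\ell\ \ge\ r\,\omega(w)/2 .$$

The proof is in Appendix A.1. The first two parts say that one pass yields a good sampling distribution for an entire ball. The third says that the average weight can be large only where the objective is large.

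## 4 Application of Envelope Sampler to Convex Federated Optimization

**Assumption A.** Every $F_m$ is convex, $\zeta_{\rm abs}\le\zeta$, and $F$ has a minimizer $w^\star$ with $\|w^\star\|\le R$. Also $\|\nabla F(0)\|\le G_0$, where $G_0\ge\zeta$.

The constant $G_0$ enters only through logarithms.

**Algorithm 1 (accelerated training with Envelope Sampler).**

Set $r=\varepsilon/(4\zeta\ell)$, $\tau=(r/R)^{2/3}$, $\bar A=R^2/(r\zeta\ell)$ and $x=z=0$. Make a pass at $0$, set $A=R/\omega(0)$, and fix $\Lambda=1+\ln(\bar A/A)$. While $A<\bar A$, do the following.

1. Set $a=\tau A/(1-\tau)$, $\lambda=1/(a\tau)$ and $c=(1-\tau)x+\tau z$.
2. Build the Envelope Sampler at $c$. Set $\mu=\max\{\lambda,\ \tau\omega(c)/(100r)\}$.
3. Run mini-batch Katyusha from $c$, with sampling distribution $p(c)$, on
$$\min_{y\in\mathbb B(c,r)}H(y)+\tfrac\mu2\|y-c\|^2.\tag{2}$$
Use the accuracy $\delta=\tau^3/(10^{10}\Lambda)$ in Lemma 5. Make a pass at the output $y$, and compute
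$$g=\nabla H(y),\qquad\gamma=\frac{\lambda r}{\max\{\lambda r,\|g\|\}},\qquad s=\gamma g/\lambda .$$
Repeat this step until $\|y-c+s\|^2\le r^2/(8\Lambda)$.
4. Update simultaneously
$$x\leftarrow\frac{(1-\gamma)Ax+\gamma(A+a)y}{A+\gamma a},\qquad z\leftarrow z-\gamma ag,\qquad A\leftarrow A+\gamma a .$$

After the loop, make a pass at $x$ and output $\hat w=\operatorname{avg}_m y_m(x)$.

**Theorem 2.** *Under Assumption A, let $Q=\zeta R/\varepsilon\ge9$. For the goal $F(\hat w)-F^\star\le\varepsilon$,*

$$T_{\rm ad}=\tilde\Theta\Big(Q+\frac{MQ^{2/3}+\sqrt M\,Q}{K}\Big),\qquad T_{\rm obl}=\tilde\Theta\Big(\frac{MQ}K\Big).$$

*Algorithm 1 attains the first bound. The lower bounds lose no logarithmic factors and hold on instances that also satisfy $\zeta_{\min}\le\zeta$.*

*Proof outline.* A potential argument bounds the number of iterations by $\tilde O(Q^{2/3})$. Lemma 1 shows that each problem (2) has condition number $\tilde O(Q^{2/3})$ under $p(c)$. The lower bounds assign the links of a chain to unknown clients. Appendices A.2 and A.3 give the full proof.

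To compare with uniform sampling, suppose $K\le\sqrt M$. Adaptivity then saves a factor $\tilde\Theta(\min\{Q^{1/3},\sqrt M\})$. When $Q\ge M^{3/2}$, about $\sqrt M$ adaptively chosen clients per round match the round complexity of full participation. An oblivious schedule needs nearly $M$ clients per round to do so, up to logarithmic factors.

The theorem also shows when the ideal sampler is out of reach. On the hard instances, projected SGD with one ideally sampled client per round needs $O(Q^2)$ rounds. If $Q\ll M^{3/4}$, no protocol with $K=1$ matches this guarantee. Once $Q$ exceeds $M^{3/4}$ by logarithmic factors, Algorithm 1 improves on it.

## 5 Convergence Analysis for Smooth Nonconvex Clients

We now take the smoothness assumption of Zhao et al. (2025), with exact local gradients.

**Assumption B.** Every $F_m$ is $L$-smooth, $F(0)-F^\star\le\Delta$, and $\min\{\zeta_{\min},\zeta_{\rm abs}\}\le\zeta$.

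The variance of uniform sampling is a second moment, while Assumption B controls only a first moment. The following inequality connects the two.

**Lemma 3.** *If $\|g_i-g_{i-1}\|\le\eta$ for $1\le i\le n$, then $\|g_n-g_0\|^2\le16\eta\sum_{i=0}^n\|g_i\|$.*

*Proof.* Let $D=\|g_n-g_0\|\le n\eta$. By symmetry, assume $\|g_0\|\ge D/2$. Every index $0\le i\le D/(4\eta)$ then has $\|g_i\|\ge D/4$, and there are more than $D/(4\eta)$ such indices. ∎

**Algorithm 2 (multiscale training with uniform sampling).**

Set $\eta=\varepsilon/8$, $N=\lceil L\Delta/\eta^2\rceil$, $J=1+\lfloor\log_2N\rfloor$ and $b=\lceil\min\{256J\zeta/\eta,\,6\sqrt M\}\rceil$. Let $w_0=0$, and compute $v_0=\nabla F(0)$ by a pass. For $t=1,\dots,N-1$, do the following.

1. Set $w_t=w_{t-1}-(\eta/L)\,v_{t-1}/\|v_{t-1}\|$, with no move if $v_{t-1}=0$.
2. Let $n_t$ be the largest power of two dividing $t$, and let $t^-=t-n_t$.
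3. If $n_tb<M$, draw $n_tb$ clients independently and uniformly. Otherwise take all clients.
4. Let $v_t$ be $v_{t^-}$ plus the mean of $\nabla F_m(w_t)-\nabla F_m(w_{t^-})$ over these clients.

Output a uniformly random element of $w_0,\dots,w_{N-1}$.

**Theorem 4.** *Under Assumption B, suppose that $\zeta/\varepsilon$ and $L\Delta/\varepsilon^2$ exceed an absolute constant. For the goal $\|\nabla F(\hat w)\|\le\varepsilon$, both $T_{\rm ad}$ and $T_{\rm obl}$ are*

$$\tilde\Theta\left(\frac MK+\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\min\{\zeta/\varepsilon,\sqrt M\}}K\Big)\right).$$

*Algorithm 2 attains this bound. The lower bound loses no logarithmic factors and holds on instances with both $\zeta_{\min}\le\zeta$ and $\zeta_{\rm abs}\le\zeta$.*

*Proof outline.* Lemma 3 bounds the error at every time scale by the mean client gradient norm along the trajectory. The lower bound splits each descent direction among many clients. Appendices A.4 and A.5 give the full proof.

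In these units, the guarantees of Zhao et al. (2025) contain a term of order at least $\zeta_{\min}^2L\Delta/(K\varepsilon^4)$. After one initial pass, Algorithm 2 replaces it by $\tilde O(\zeta_{\min}L\Delta/(K\varepsilon^3))$ without learning any sampling distribution. Up to logarithmic factors, the best sampler therefore gains nothing in the minimax sense on this class once the optimizer may also be chosen.

## 6 Conclusion

We determined the minimax value of adaptive client sampling in two settings. For convex clients with local solvers it saves up to a factor $\sqrt M$, and learning whom to contact accounts for the term $MQ^{2/3}/K$. For uniformly smooth nonconvex clients, uniform sampling is already optimal up to logarithmic factors.

The algorithms assume exact local computations and known problem parameters, and the lower bounds use high dimension. It remains open how few local stochastic gradients suffice to attain the round complexity of Theorem 2.

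## Appendix A. Technical Proofs

### A.1 Proof of Lemma 1

The function $\kappa$ is strictly convex, differentiable and superlinear. Standard properties of infimal convolution show that $H_m$ is convex and differentiable, that the conjugates satisfy $H_m^*=F_m^*+\kappa^*$, and that

$$g:=\nabla H_m(w)=\nabla\kappa(w-y)=\nabla F_m(y),\qquad y=y_m(w).$$

Taking $y=w$ in the definition of $H_m$ gives $H_m\le F_m$. If $g\ne0$, then $w-y$ is a positive multiple of $g$. Thus $\langle\nabla F_m(w)-g,w-y\rangle\ge0$ implies $\|g\|\le\|\nabla F_m(w)\|$.

We have $\nabla\kappa^*(g)=r\operatorname{arsinh}(\|g\|/\zeta)\,g/\|g\|$. The radial eigenvalue of its Jacobian is $r/\sqrt{\zeta^2+\|g\|^2}$. By concavity of $\operatorname{arsinh}$ on $[0,\infty)$, the other eigenvalues are at least as large. Hence

$$\nabla^2\kappa^*(g)\succeq\frac{r}{\sqrt{\zeta^2+\|g\|^2}}\,I.\tag{3}$$

*Part 1.* Let $g',y'$ correspond to $w'$, and put $W=\max\{\omega_m(w),\omega_m(w')\}$. Since $\langle g-g',y-y'\rangle\ge0$ and $w-y=\nabla\kappa^*(g)$,

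$$\langle g-g',w-w'\rangle\ge\langle g-g',\nabla\kappa^*(g)-\nabla\kappa^*(g')\rangle\ge\frac rW\|g-g'\|^2 .$$

Therefore $|\omega_m(w)-\omega_m(w')|\le\|g-g'\|\le W\|w-w'\|/r$. Divide the segment from $w$ to $w'$ into $n$ equal pieces, with $n$ large. This gives

$$\omega_m(w')\le\big(1-\|w-w'\|/(nr)\big)^{-n}\omega_m(w).$$

Now let $n\to\infty$.

*Part 2.* Restrict $H_m^*$ to the ball $\|g\|\le e\,\omega_m(c)$. The restriction is proper and closed. By (3) and $\sqrt{1+e^2}<3$, it is $r/(3\omega_m(c))$-strongly convex. Its conjugate is therefore convex and $(3\omega_m(c)/r)$-smooth.

This conjugate agrees with $H_m$ in value and gradient wherever $\|\nabla H_m\|\le e\,\omega_m(c)$. By Part 1, that includes $\mathbb B(c,r)$.

*Part 3.* Put $s_m=\|\nabla F_m(w^\star)\|\le M\zeta$ and $t_m=\|w-y_m(w)\|/r$. Convexity and $\nabla F(w^\star)=0$ give

$$\operatorname{avg}_mF_m(y_m(w))\ge F^\star+\operatorname{avg}_m\langle\nabla F_m(w^\star),y_m(w)-w\rangle\ge F^\star-r\operatorname{avg}_ms_mt_m .$$

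Young's inequality gives

$$s_mt_m\le\tfrac\zeta4e^{t_m}+s_m\ln(4s_m/\zeta)\le\tfrac12\omega_m(w)+s_m\ln(4M).$$

Finally, $\kappa(w-y_m(w))=r(\omega_m(w)-\zeta)$. Adding these estimates yields $H(w)-F^\star\ge r\omega(w)/2-r\zeta\ell$. ∎

### A.2 Proof of the Upper Bounds in Theorem 2

We have $R/r=4\ell Q$, so $\tau\le1/2$ and $r^2/\tau^2=\tau R^2$. Initially $A\le R/\zeta<\bar A$. By Lemma 1 and (1), $\omega(0)\le2\zeta+G_0$, so $\Lambda=O(\log(QG_0/\zeta))$. Part 3 of Lemma 1 applies because $\nabla F(w^\star)=0$.

**Step 1: the number of iterations.** Define

$$\Phi=A\,(H(x)-F^\star)+\tfrac12\|z-w^\star\|^2 .$$

Since $H(w^\star)\le F^\star$, convexity gives $H(0)-F^\star\le\omega(0)R$. Thus $\Phi\le\frac32R^2$ initially.

Let $\Phi_+$ be the value after one iteration, and put $q=y-c+s$. Using convexity twice, together with $\gamma ag=s/\tau$ and $A+a=a/\tau$, we obtain

$$\begin{aligned}
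\Phi_+-\Phi&\le\gamma A\,(H(y)-H(x))+\gamma a\,(H(y)-H(w^\star))-\gamma a\langle g,z-w^\star\rangle+\frac{\|s\|^2}{2\tau^2}\\
&\le\gamma(A+a)\langle g,y-c\rangle+\frac{\|s\|^2}{2\tau^2}\\
&=\frac{\langle s,q\rangle-\|s\|^2/2}{\tau^2}\ \le\ \frac{\|q\|^2-\|s\|^2/4}{\tau^2}.
\end{aligned}$$

An iteration with $\gamma=1$ multiplies $A$ by $1/(1-\tau)\ge e^\tau$. There are at most $\Lambda/\tau$ such iterations, and each raises $\Phi$ by at most $\tau R^2/(8\Lambda)$. An iteration with $\gamma<1$ has $\|s\|=r$ and lowers $\Phi$ by at least $\tau R^2/8$.

Throughout, $A\le2\bar A$, and Lemma 1 gives $H\ge F^\star-r\zeta\ell$. It follows that

$$-2R^2+\tfrac12\|z-w^\star\|^2\le\Phi\le2R^2.\tag{4}$$

Hence there are at most $(\Lambda+32)/\tau$ iterations, and $\|z-w^\star\|\le3R$ throughout.

Every $y\in\mathbb B(c,r)$ equals $(1-\tau)x+\tau z'$ for some $z'$ with $\|z'-z\|\le r/\tau\le R$. The new $x$ lies between the old $x$ and such a point. Induction gives

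$$\|x-w^\star\|\le4R,\qquad\|y-x\|\le8\tau R\quad\text{for all }y\in\mathbb B(c,r).\tag{5}$$

**Step 2: the regularizer $\mu$ preserves the solution.** Let $y^\circ$ minimize $H(y)+\frac\lambda2\|y-c\|^2$ on $\mathbb B(c,r)$, and let $g^\circ=\nabla H(y^\circ)$. The optimality conditions are

$$g^\circ=-\lambda'(y^\circ-c),\qquad\lambda'\ge\lambda,\qquad\lambda'=\lambda\ \text{ unless }\ \|y^\circ-c\|=r.\tag{6}$$

We claim that $y^\circ$ solves (2) and that $\max\{\lambda r,\|g^\circ\|\}\ge\mu r$. This is immediate if $\mu=\lambda$, so suppose $\mu=\tau\omega(c)/(100r)>\lambda$.

By (4), $A<\bar A$ and $1/A\le2\lambda\tau^2$,

$$\Gamma(x)\le3R^2/A\le6\lambda r^2/\tau<0.06\,r\omega(c).$$

Parts 1 and 3 of Lemma 1 give $\Gamma(y^\circ)\ge r\omega(c)/(2e)$. Thus $H(y^\circ)-H(x)\ge r\omega(c)/10$. By convexity and (5),

$$\|g^\circ\|\ge\frac{r\omega(c)}{80\tau R}=\frac{\sqrt\tau\,\omega(c)}{80}>\mu r .$$

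Consequently $\lambda'>\mu$ and $y^\circ$ lies on the boundary of the ball. So (6) holds with $\mu$ in place of $\lambda$, which proves the claim.

**Step 3: the cost of an iteration.** Regard $s$ as the function $s(g)=rg/\max\{\lambda r,\|g\|\}$. By (6), $y^\circ-c+s(g^\circ)=0$. The denominator is $1$-Lipschitz in $g$ and at least $\|g\|$, so

$$\|s(g)-s(g^\circ)\|\le\frac{2r\|g-g^\circ\|}{\max\{\lambda r,\|g^\circ\|\}}\le\frac{2\|g-g^\circ\|}\mu .$$

The smoothness constants in Part 2 of Lemma 1 have mean $\bar L=3\omega(c)/r$, and $\bar L/\mu\le300/\tau$. Therefore

$$\|q\|\le(601/\tau)\|y-y^\circ\|.$$

The optimality gap of $c$ in (2) is at most $r\omega(c)\le100\mu r^2/\tau$. Apply Lemma 5 to the smooth extensions from Lemma 1, with $\psi$ equal to the quadratic term plus the indicator of the ball. Its sampling distribution is exactly $p(c)$, and its queries stay in the ball. Strong convexity gives

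$$\mathbb E\|y-y^\circ\|^2\le200\,\delta r^2/\tau,\qquad\text{hence}\qquad\mathbb E\|q\|^2\le r^2/(16\Lambda).$$

Each attempt is thus accepted with probability at least $1/2$. Multiplying the cost in Lemma 5 by the number of iterations bounds the expected number of rounds by

$$O\left(\frac\Lambda\tau\Big(\frac MK+\frac1{\sqrt\tau}+\frac1K\sqrt{\frac M\tau}\Big)\log\frac\Lambda\tau\right)=\tilde O\Big(Q+\frac{MQ^{2/3}+\sqrt M\,Q}K\Big).$$

**Step 4: accuracy.** At termination, (4) gives $H(x)-F^\star\le2r\zeta\ell$. Lemma 1 then gives $\omega(x)\le6\zeta\ell$, so $\omega_m(x)\le6M\zeta\ell$ for every $m$. Writing $y_m=y_m(x)$, we obtain

$$\|x-y_m\|\le r\ln(12M\ell)\le2r\ell .$$

Both $\hat w-y_m$ and $\nabla F_m(\hat w)-\nabla F(\hat w)$ average to zero over $m$. Hence

$$\begin{aligned}
F(\hat w)&\le\operatorname{avg}_m\big[F_m(y_m)+\langle\nabla F_m(\hat w),\hat w-y_m\rangle\big]\\
&\le H(x)+\operatorname{avg}_m\langle\nabla F_m(\hat w)-\nabla F(\hat w),x-y_m\rangle\\
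&\le F^\star+4r\zeta\ell=F^\star+\varepsilon .
\end{aligned}$$

Stopping after three times the bound on the expected number of rounds gives success probability at least $2/3$. By (5), the queries and the output have norm $O(R)$, as the model requires.

For the oblivious bound, run the algorithm with $K=M$, which takes $\tilde O(Q)$ rounds. Then replace each round by a pass. ∎

### A.3 Proof of the Lower Bounds in Theorem 2

**The instance.** Let $v_1,\dots,v_k$ be a uniformly random orthonormal family in $\mathbb R^d$. Put $u_0=R/\sqrt k$, $u_j=\langle v_j,w\rangle$ and $\theta=R/(8k^{3/2})$.

Let $\phi$ vanish on $(-\infty,\theta]$. Let its derivative rise linearly to $1$ on $[\theta,2\theta]$ and equal $1$ afterwards. Then $\phi$ is convex and nonnegative, and $\phi(t)\ge t-2\theta$.

Call $\phi(u_{j-1}-u_j)$ *link $j$*. Assign it to a client $m_j$, independently of the vectors, so that $m_{j+1}\ne m_j$. Suppose at most $M'$ distinct clients hold links, and define

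$$F_m(w)=M\beta\sum_{j:\,m_j=m}\phi(u_{j-1}-u_j),\qquad\beta=\frac{\zeta}{2\sqrt{2kM'}} .$$

The links of one client act in orthogonal directions. If client $m$ holds $k_m$ links, then

$$\operatorname{avg}_m\|\nabla F_m(w)\|\le\beta\sum_m\sqrt{2k_m}\le\zeta/2 .$$

Thus $\zeta_{\rm abs}$, $\zeta_{\min}$ and $\|\nabla F(0)\|$ are all at most $\zeta$. The point $u_0\sum_jv_j$ has norm $R$ and attains $F^\star=0$.

Assume $k\sqrt{M'}\le Q/6$. Every $w$ with $u_k\le\theta/2$ then satisfies

$$F(w)\ge\beta\,(u_0-u_k-2k\theta)\ge\frac{\zeta R}{4\sqrt2\,k\sqrt{M'}}>\varepsilon.\tag{7}$$

**Links must be found in order.** Define an idealized run with a counter $j$, initially $0$. In each round, the oracles use only links $1,\dots,j+1$. If $m_{j+1}$ is selected, the counter increases at the end of the round.

Expose the vectors only when they are needed. Within a round, process $m_{j+1}$ last, and expose $v_{j+1}$ just before its calls. Given a query and its history, each unexposed vector is uniform on a sphere in a subspace of dimension at least $d-k$. Its inner product with the query has absolute value at least $\theta/2$ with probability at most $4\varrho^2/(\theta^2(d-k))$.

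There are at most $TKB+1$ queries, counting the output. For large $d$, with probability at least $0.99$, all these inner products have absolute value below $\theta/2$.

On this event, every omitted link of the querying client vanishes near its query. For client $m_{j+1}$, this uses the fact that it does not hold link $j+2$. Values and gradients therefore agree with the true ones.

Local solutions agree as well. The truncated solution differs from the query only along the directions of the client's retained links. Its omitted links act in orthogonal directions, so they still vanish at that solution. Since they are nonnegative, the solution also minimizes the full local problem.

The real and idealized runs thus coincide with probability at least $0.99$. By (7), it suffices to show that the final counter is below $k$ with probability at least $3/4$.

**Two hidden clients.** Let the holders alternate between a uniformly random pair of clients. Take $M'=2$ and $k=\lfloor Q/9\rfloor$. The counter increases at most once per round, so $T_{\rm ad}\ge k$.

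An oblivious protocol contacts the pair at most $2KT/M$ times in expectation. If $T\le kM/(8K)$, Markov's inequality shows that the counter reaches $k$ with probability at most $1/4$. Hence $T_{\rm obl}=\Omega(MQ/K)$.

**A new hidden client for each link.** Draw $m_1$ uniformly, and draw each $m_{j+1}$ uniformly from the clients other than $m_j$. Take

$$k=\Big\lfloor\max\big\{(Q/6)^{2/3},\ Q/(6\sqrt M)\big\}\Big\rfloor,\qquad M'=\min\{k,M\}.$$

These choices satisfy $k\sqrt{M'}\le Q/6$. Extend the protocol arbitrarily beyond round $T$.

When the counter reaches $j$, the holder $m_{j+1}$ is conditionally uniform on at least $M-1$ clients. Until it is selected, the replies are the same as if link $j+1$ were absent. It is therefore found within $t$ further rounds with probability at most $tK/(M-1)$.

Call a link *fast* if it takes at most $(M-1)/(8K)$ rounds. Each link is fast with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than half the links are fast. In that case, reaching $k$ takes more than $k(M-1)/(16K)$ rounds. Thus

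$$T_{\rm ad}=\Omega\big((MQ^{2/3}+\sqrt M\,Q)/K\big).$$

Together with $T_{\rm ad}=\Omega(Q)$, this completes the proof. ∎

### A.4 Proof of the Upper Bound in Theorem 4

Let $e_t=v_t-\nabla F(w_t)$, and define

$$X=\frac1N\sum_{t<N}\mathbb E\|\nabla F(w_t)\|,\qquad V=\frac1N\sum_{t<N}\mathbb E\|e_t\|^2 .$$

Define $w_N$ by one more step. Smoothness gives

$$F(w_{t+1})\le F(w_t)-\frac\eta L\big(\|\nabla F(w_t)\|-2\|e_t\|\big)+\frac{\eta^2}{2L}.$$

Summing over $t$ yields

$$X\le\tfrac32\eta+2\sqrt V.\tag{8}$$

Let $\xi_t=e_t-e_{t^-}$ for $t\ge1$. These vectors are martingale differences, and $e_t$ is their sum over the positive indices in the chain $t,t^-,(t^-)^-,\dots$. The term $\xi_s$ occurs in $e_t$ exactly when $s\le t<s+n_s$. Moreover,

$$\mathbb E\|\xi_s\|^2\le\frac1{n_sb}\,\mathbb E\operatorname{avg}_m\|\nabla F_m(w_s)-\nabla F_m(w_{s^-})\|^2,\tag{9}$$

and $\xi_s=0$ if $n_sb\ge M$. At least one of the following two cases applies.

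*Case $b\ge256J\zeta/\eta$.* Each client gradient changes by at most $\eta$ per step, so Lemma 3 applies to (9). The intervals $[s^-,s]$ with a given value of $n_s$ are disjoint, and $n_s$ takes at most $J$ values. Using (1),

$$V\le\frac1N\sum_sn_s\,\mathbb E\|\xi_s\|^2\le\frac{16\eta J}{bN}\sum_{t<N}\mathbb E\operatorname{avg}_m\|\nabla F_m(w_t)\|\le\frac{\eta^2}{16}\Big(1+\frac X\zeta\Big).$$

Since $\eta\le\zeta$, we get $2\sqrt V\le\eta/2+X/4$. Then (8) gives $X\le8\eta/3$.

*Case $b\ge6\sqrt M$.* By (9), $\mathbb E\|\xi_s\|^2\le n_s\eta^2/b$. The values $n_s$ in a chain are distinct powers of two, and only those below $M/b$ contribute. Hence $V\le2M\eta^2/b^2\le\eta^2/18$, and (8) gives $X\le2\eta$.

In both cases $X\le\varepsilon/3$, so the output succeeds with probability at least $2/3$. The schedule is oblivious. Since $\sum_tn_t\le NJ$, it uses at most $\lceil M/K\rceil+N+NJb/K$ rounds. ∎

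### A.5 Proof of the Lower Bound in Theorem 4

**The term $M/K$.** In one dimension, let $h'(w)$ be $Lw$ clipped to $[-8\varepsilon,8\varepsilon]$. Give every client the loss $h$. Add $\pm4M\varepsilon w$, with a random sign, to one uniformly random client.

Both heterogeneity measures are at most $12\varepsilon$, and the initial gap is $8\varepsilon^2/L$. No point has $|F'|\le\varepsilon$ for both signs. If $KT\le M/4$, the special client is contacted with probability at most $1/4$. The success probability is then at most $5/8$.

**A chain with shared directions.** Fix an even integer $2\le P\le M$ and an integer $n\ge1$. For $j\le n$ and $p\le P$, draw independent vectors $z_{jp}\sim\mathcal N(0,I_D/D)$, and put $v_j=P^{-1/2}\sum_pz_{jp}$. With probability tending to one as $D\to\infty$, all these vectors have norm at most $1.1$. We verify the assumptions on that event.

Form $P$ groups of $\lfloor M/P\rfloor$ clients. For a client $m$ in group $p$, set

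$$s_{jm}=\frac{M}{\lfloor M/P\rfloor\sqrt P}\,z_{jp}.$$

Set $s_{jm}=0$ for the remaining clients. Then $\operatorname{avg}_ms_{jm}=v_j$ and $\|s_{jm}\|\le3\sqrt P$.

Choose a smooth radial map $\pi:\mathbb R^D\to\mathbb B(0,3)$ that is the identity on $\mathbb B(0,2)$. It can be taken with Jacobian norm at most $1$ and second derivative bounded independently of $D$. Choose a smooth nonincreasing $\psi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.

For $x=(x_1,\dots,x_n)\in(\mathbb R^D)^n$, set

$$\Psi_0=1,\qquad\Psi_j=\psi(\|x_j-v_j\|),\qquad\chi_j=\psi\Big(\sum_{l\ge j}\Psi_l\Big),$$

and define

$$f=\sum_{j=1}^n\Big[\tfrac12\|x_j\|^2-\Psi_{j-1}\big(4+\langle v_j,\pi(x_j)\rangle\big)\Big],$$

$$f_m=f-\sum_{j=1}^n\Psi_{j-1}q_j,\qquad q_j=\chi_j\langle s_{jm}-v_j,\pi(x_j)\rangle .$$

Then $\operatorname{avg}_mf_m=f$ and $f(0)-\inf f\le8n$.

*Large gradient.* Suppose some $\Psi_j<1$, and take the first such $j$. Then $\|x_j-v_j\|>1/4$ and

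$$\nabla_{x_j}f=x_j-\nabla\pi(x_j)^\top v_j+\alpha\,(x_j-v_j)$$

for some $\alpha\ge0$. If $\|x_j\|\le2$, this equals $(1+\alpha)(x_j-v_j)$. Otherwise $\alpha=0$ and its norm is at least $0.9$. In both cases $\|\nabla f(x)\|\ge1/4$.

*Regularity.* The Hessian of $f$ is block tridiagonal with bounded blocks, so $f$ is $C$-smooth.

At a given $x$, let $I=\{j:\sum_{l\ge j}\Psi_l\le1/2\}$. For $j\notin I$, the function $q_j$ vanishes near $x$. Also $\sum_{j\in I}\Psi_{j-1}\le3/2$.

Each $\Psi_l$ is nonnegative with bounded Hessian, so $\|\nabla\Psi_l\|^2\le C\Psi_l$. Different $\Psi_l$ depend on different blocks. Consequently $\sum_{j\in I}\|\nabla\Psi_{j-1}\|^2\le C$. The same facts bound $q_j$, $\nabla q_j$ and $\nabla^2q_j$ in norm by $C\sqrt P$ for $j\in I$.

The gradient of $f-f_m$ is $\sum_{j\in I}(q_j\nabla\Psi_{j-1}+\Psi_{j-1}\nabla q_j)$, which has norm $O(\sqrt P)$. Its Hessian is

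$$\sum_{j\in I}q_j\nabla^2\Psi_{j-1}+\sum_{j\in I}\Psi_{j-1}\nabla^2q_j+U+U^\top,\qquad U=\sum_{j\in I}\nabla\Psi_{j-1}\nabla q_j^\top .$$

The first sum is block diagonal, and the weights in the second sum to at most $3/2$. The terms of $U$ occupy distinct block rows, so $U$ has Frobenius norm $O(\sqrt P)$. The whole Hessian therefore has operator norm $O(\sqrt P)$.

*Scaling.* Set $F_m(w)=8\varepsilon\lambda f_m(w/\lambda)$, with $\lambda=C\sqrt P\,\varepsilon/L$ and $n=\lfloor\Delta/(64\varepsilon\lambda)\rfloor$. For large enough $C$, the clients are $L$-smooth and the gap is at most $\Delta$. Moreover,

$$\max\{\zeta_{\rm abs},\zeta_{\min}\}\le\zeta_{\rm unif}\le C\sqrt P\,\varepsilon .$$

Finally, $\|\nabla F\|\ge2\varepsilon$ unless all $\Psi_j=1$.

**Each direction needs many clients.** Define an idealized run with a counter $j$, initially $1$. The oracles answer as if $\Psi_l\equiv0$ for all $l\ge j$. Then $\chi_j=1$, and the terms containing $v_j$ cancel. A client's answers depend only on the vectors with index below $j$ and on its own $s_{jm}$.

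Increase the counter at the end of a round once at least $P/2$ distinct groups have been contacted at its current value. Each increase takes at least $\lceil P/(2K)\rceil$ rounds.

While $j\le n$, a party making a query or producing the output has seen at most $P/2$ of the vectors $z_{jp}$, and none with a larger first index. Given its view, each $v_l$ with $l\ge j$ is Gaussian with scalar covariance at least $I/(2D)$. The probability that $v_l$ lies within $0.6$ of the queried block $x_l$ is therefore at most

$$\Pr\big(\|\mathcal N(0,I/(2D))\|\le0.6\big)=e^{-\Omega(D)} .$$

Take a union bound over all queries and the output. For large $D$, the real and idealized runs coincide with high probability. If $T<n\lceil P/(2K)\rceil$, the output then has $\Psi_n=0$ and fails. Thus $T_{\rm ad}\ge n\lceil P/(2K)\rceil$.

Taking $P=2$ gives $T_{\rm ad}=\Omega(L\Delta/\varepsilon^2)$. Next take the largest even $P\le\min\{M,(\zeta/(C\varepsilon))^2\}$. If $n\ge1$, we obtain

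$$T_{\rm ad}=\Omega\Big(\frac{L\Delta}{K\varepsilon^2}\min\{\zeta/\varepsilon,\sqrt M\}\Big).$$

If $n=0$, then $L\Delta/\varepsilon^2=O(\sqrt P)$. The last expression is then $O(M/K)$, and the first construction already gives the bound. ∎

## Appendix B. A Useful Lemma

**Lemma 5** (Allen-Zhu, 2018, Theorem 5.2). *Let $h=\operatorname{avg}_mh_m+\psi$, where each $h_m$ is convex and $L_m$-smooth on $\mathbb R^d$, and $\psi$ is proper, closed and $\mu$-strongly convex. Put $\bar L=\operatorname{avg}_mL_m$, and let $1\le K\le M$ and $0<\delta\le1/2$.*

*Mini-batch Katyusha, with batches of $K$ indices drawn with probabilities proportional to $L_m$ and started at $c\in\operatorname{dom}\psi$, returns $y$ satisfying $\mathbb E[h(y)-\min h]\le\delta\,(h(c)-\min h)$. The number of component gradient evaluations is*

$$O\Big(\big(M+K\sqrt{\bar L/\mu}+\sqrt{M\bar L/\mu}\big)\log(1/\delta)\Big).$$

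We use the version with proximal updates, whose query points and output are convex combinations of points in $\operatorname{dom}\psi$. Each mini-batch takes one round and each full gradient takes one pass. The number of rounds is therefore the displayed bound divided by $K$, up to a constant.
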